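# THE $L_1$-ERROR IN ESTIMATING AN ARBITRARY MONOTONE DENSITY

Claude

*Autonomous unpublished manuscript*

The $L_1$-distance between a nonincreasing density and its MLE, centered at its mean, is studied without further conditions on the density. Its standard deviation is always of exact order $n^{-1/2}$, and after standardization it is asymptotically normal if and only if the density has no flat piece. If the derivative is nonzero almost everywhere on the support outside the flat pieces, $n^{1/2}$ times the centered distance has an explicit limit law, which depends only on the masses of these pieces. Without this condition there need not be a limit. The proofs rest on the effect of adding one point to a Poisson sample.

MATHEMATICS SUBJECT CLASSIFICATION: Primary: 62E20, 62G07, Secondary: 60F05, 60G55.

KEY WORDS & PHRASES: Grenander estimator, $L_1$-error, flat pieces, concave majorant, Poisson process, covariance identity.

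## 1. INTRODUCTION

Write $\mathcal F$ for the set of nonincreasing, left continuous probability densities on $(0,\infty)$. Given a sample $X_1,\dots,X_n$ from $f\in\mathcal F$, the maximum likelihood estimator $f_n$ of Grenander (1956) is the left derivative of the least concave majorant of the empirical distribution function. We study $L_n=\|f_n-f\|_1$.

Let $W$ be two-sided Brownian motion with $W(0)=0$, and let $V(a)$ be the location of the maximum of $W(t)-(t-a)^2$. Put

$$C(f)=2E|V(0)|\int_0^\infty|\tfrac12f'f|^{1/3}dt,\qquad \sigma^2=8\int_0^\infty \mathrm{Cov}(|V(0)|,|V(a)-a|)\,da .$$

Theorem 3.1 of Groeneboom (1985) states that

$$n^{1/2}\{L_n-C(f)n^{-1/3}\}\xrightarrow{\mathcal L}N(0,\sigma^2)\tag{1.1}$$

for smooth densities with bounded support and nonvanishing derivative. A full proof, with $f$ and $|f'|$ bounded away from zero, is due to Groeneboom, Hooghiemstra & Lopuhaä (1999). Kulikov & Lopuhaä (2005) extended it to $L_k$-errors; see Durot & Lopuhaä (2018) for a survey.

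The weakest published conditions known to us are those of Durot (2007). Call $f$ *regular* on a bounded interval if it agrees in the interior with a function on the closed interval that is strictly positive and has a strictly negative derivative, Hölder continuous of some order greater than $3/4$. By Theorems 2 and 6 of Durot (2007), (1.1) holds if $f$ is regular on its support. This is the only limit theorem for $f_n$ that we shall use.

Regularity excludes the exponential, half-normal and triangular densities, as well as jumps and flat pieces. Groeneboom (1985, Remark 3.2) gave the non-normal limit for the uniform density and left open the case of a density with both flat and non-flat parts. For flat pieces, the pointwise behavior of $f_n$ was found by Carolan & Dykstra (1999) and that of linear functionals by Jankowski (2014). The discrete problem is treated in Jankowski & Wellner (2009).

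We consider $L_n-EL_n$ for *every* $f\in\mathcal F$. A model for such a result is the theorem of Giné, Mason & Zaitsev (2003) on the $L_1$-error of kernel estimators, which needs no condition on the density and is also proved by Poissonization.

Section 2 gives a local result on the change in the error caused by one extra observation. The main theorem is in Section 3. It describes the form of all limit laws of $n^{1/2}(L_n-EL_n)$, and gives convergence when $f'\ne0$ almost everywhere on the support outside the flat pieces. For densities made of finitely many flat and regular pieces we also retain the centering of (1.1). Section 4 contains the variance bounds, and shows that convergence fails for most $f\in\mathcal F$ in the sense of Baire category.

## 2. THE EFFECT OF ONE ADDITIONAL OBSERVATION

Fix $f\in\mathcal F$, and let $F$ denote both its distribution function and its law. Put $B=\sup\{t:f(t)>0\}\le\infty$. Intervals are written $J=(u,v]$ with $0\le u<v\le B$, to be read as $(u,\infty)$ if $v=\infty$.

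Let $\mu$ be a finite measure with finitely many atoms and no continuous part, and put $H(t)=\mu(u,t]$. Let $L(J,\mu)$ be the $L_1(J)$-distance between $f$ and the slope of the concave majorant of $H$ on $[u,v]$. For $a>0$, let $U(a)$ be the largest maximizer of $H(t)-at$ on $[u,v]$, and let $g(a)=\sup\{t\in J:f(t)\ge a\}$, with $\sup\emptyset=u$. As in Groeneboom (1985), $U$ is the inverse of the slope, so that

$$L(J,\mu)=\int_0^\infty|U(a)-g(a)|\,da,\qquad \mu(J)=\int_0^\infty(U(a)-u)\,da.\tag{2.1}$$

LEMMA 2.1. Let $x\in J$ and $\varepsilon>0$. Let $U^x$ be the function $U$ for the measure $\mu+\varepsilon\delta_x$, and put $A=\{a:U(a)<x\le U^x(a)\}$. Then $\{L(J,\mu+\varepsilon\delta_x)-L(J,\mu)\}/\varepsilon$ is a weighted average, over $a\in A$, of

$$\frac{|U^x(a)-g(a)|-|U(a)-g(a)|}{U^x(a)-U(a)}\in[-1,1].\tag{2.2}$$

For $a\in A$, the point $U^x(a)$ maximizes $H(t)-at$ over $t\ge x$.

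*Proof.* The new atom adds the constant $\varepsilon$ to $H(t)-at$ on $\{t\ge x\}$. This gives the last assertion, and shows that $U^x=U$ outside $A$. By (2.1), the weights $(U^x-U)/\varepsilon$ integrate to one over $A$, and the first assertion follows. $\square$

In particular, $L(J,\mu)$ is 1-Lipschitz in $\mu$ for the total variation norm. This is a form of the known contraction property of isotonic estimators; see for example Yang & Barber (2019).

Let $\Pi=\Pi_n$ be a Poisson process with intensity $nf$, and define

$$T_n(J)=n^{1/2}L(J,\Pi/n),\qquad N_n(J)=n^{-1/2}\{\Pi(J)-nF(J)\}.$$

We omit $J$ when $J=(0,B]$. For a functional $G$ of $\Pi$, put $\Delta_xG(\Pi)=G(\Pi+\delta_x)-G(\Pi)$. By Lemma 2.1,

$$\psi_n(x,\Pi):=n^{1/2}\Delta_xT_n(J)$$

lies in $[-1,1]$, and it vanishes for $x\notin J$.

For $0\le\rho\le1$, form $\Pi^\rho$ by keeping each point of $\Pi$ independently with probability $\rho$ and adding an independent Poisson process with intensity $(1-\rho)nf$. We use the covariance identity and the Mecke equation (Last & Penrose (2017), Chapters 20 and 4). If $EG^2$ and $E\int(\Delta_xG)^2f\,dx$ are finite, they state that

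$$\mathrm{Var}\,G=\int_0^1\!\!\int E\{\Delta_xG(\Pi)\,\Delta_xG(\Pi^\rho)\}\,nf(x)\,dx\,d\rho,\tag{2.3}$$

$$\mathrm{Cov}(G,\Pi(A))=\int_AE\{\Delta_xG\}\,nf(x)\,dx\tag{2.4}$$

for Borel sets $A$. The first identity implies the Poincaré inequality $\mathrm{Var}\,G\le E\int(\Delta_xG)^2nf\,dx$. Let $G$ be $T_n(J)-ET_n(J)$ or $N_n(J)$. Applying the inequality to $G$, and then to $G^2$, for which $(\Delta_xG^2)^2\le(8G^2+2/n)1_J(x)/n$, we get

$$EG^2\le F(J),\qquad EG^4\le9F(J)^2+2F(J)/n.\tag{2.5}$$

We also need a maximal inequality. Let $M(t)$, $t\ge0$, be a centered process with independent increments. Suppose that, on some interval, $\varphi\ge r>0$ is nondecreasing and $\mathrm{Var}\,M(t)\le K\varphi(t)$. Kolmogorov's inequality on each of the sets $\{2^ir\le\varphi<2^{i+1}r\}$ gives

$$P\{|M(t)|\ge\varphi(t)\text{ for some }t\text{ in the interval}\}\le4K/r.\tag{2.6}$$

To describe the limit of $\psi_n$, put

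$$\Phi_\pm(y)=\max_{\pm t\ge0}\{W(t)-t^2-yt\},\qquad y\in\mathbb R.$$

Almost surely these convex functions are positive, so none of the maximizers is zero. Hence $\Phi_--\Phi_+$ increases strictly from $-\infty$ to $\infty$, and has a unique zero $S$.

The maximizers $\tau_-<0<\tau_+$ at $y=S$ are almost surely unique. Indeed, the left maximizer is unique except at the countably many kinks of $\Phi_-$. Now $\Phi_+$ is independent of $\Phi_-$, and $\Phi_+(y)$ has a continuous law for each fixed $y$. (It coincides with the maximum over $t\ge\delta$ for some rational $\delta>0$, and that maximum is $W(\delta)$ plus an independent variable.) So $S$ is almost surely not a kink of $\Phi_-$. The same argument applies on the right. Define

$$\Psi(W)=\frac{|\tau_++S/2|-|\tau_-+S/2|}{\tau_+-\tau_-}.$$

Replacing $W(t)$ by $W(-t)$ changes the sign of $\Psi$, so $E\Psi(W)=0$. Let $W^\rho=\rho W+(1-\rho^2)^{1/2}W'$, where $W'$ is an independent copy of $W$.

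THEOREM 2.2. Let $x$ be an interior point of $J$ at which $f'(x)$ exists and is negative. Then, for each $\rho\in[0,1]$,

$$(\psi_n(x,\Pi),\psi_n(x,\Pi^\rho))\xrightarrow{\mathcal L}(\Psi(W),\Psi(W^\rho)).$$

*Proof.* Put $c=f(x)$, $\beta=-\frac12f'(x)$ and $h=(c/(n\beta^2))^{1/3}$. With $H(t)=\Pi(u,t]/n$, define

$$Q_n(t)=\{H(x+ht)-H(x)-cht\}/(\beta h^2),\qquad x+ht\in[u,v].$$

The mean $d_n(t)$ of $Q_n(t)$ is concave and nonpositive, and tends to $-t^2$. The variance is $|F(x+ht)-F(x)|/(ch)$, which tends to $|t|$ and is at most $|t|+(\beta h/c)|d_n(t)|$. By Donsker's theorem, $Q_n$ and its analogue for $\Pi^\rho$ converge jointly in law, uniformly on compact sets, to $W(t)-t^2$ and $W^\rho(t)-t^2$.

Fix $r\ge2$. For large $n$, concavity gives $d_n(t)\le-r|t|/2$ for all $|t|\ge r$, and hence $\mathrm{Var}\,Q_n(t)\le2|d_n(t)|$ there. Apply (2.6) on both sides of zero with $\varphi=|d_n|/2\ge r^2/4$. With probability at least $1-128/r^2$ we then have $Q_n(t)<-r|t|/4$ for all $|t|\ge r$. So, for each integer $b\ge1$, the variables

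$$r_n(b)=\sup\{|t|:Q_n(t)+b|t|\ge0\}$$

are tight. Passing to subsequences and using Skorokhod's representation, we may assume that both processes converge almost surely, and that for both of them each sequence $r_n(b)$ is almost surely bounded. It now suffices to show that $\psi_n(x,\Pi)\to\Psi(W)$ on this space.

Write levels as $a=c+\beta hy$, and measure positions from $x$ in units of $h$. Then $U(a)$ maximizes $Q_n(t)-yt$. Since $f$ is monotone and differentiable at $x$, the position of $g(a)$ tends to $-y/2$, locally uniformly in $y$. The added atom has height $\varepsilon_n=1/(n\beta h^2)\to0$.

Let $\Phi_{n,\pm}(y)$ be the suprema of $Q_n(t)-yt$ over the two half-lines. For $|y|\le b$, their maximizers lie within $r_n(b)$ of zero. Thus $\Phi_{n,\pm}\to\Phi_\pm$. If $y$ corresponds to a level in the set $A$ of Lemma 2.1, then

$$0\le\Phi_{n,-}(y)-\Phi_{n,+}(y)\le\varepsilon_n .$$

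The middle expression is nondecreasing in $y$ and converges to a strictly increasing function, so these values of $y$ tend uniformly to $S$. At such a level, $U$ and $U^x$ are maximizers on the left and right half-line respectively. By uniqueness they tend uniformly to $\tau_-$ and $\tau_+$. Hence (2.2) tends to $\Psi(W)$ uniformly on $A$, and so does its average. $\square$

Put

$$\sigma_*^2=\int_0^1E\{\Psi(W)\Psi(W^\rho)\}\,d\rho .$$

Let $J^0$ be the set of points of $J$ at which $f$ does not have a negative derivative. Since $|\psi_n|\le1$, we obtain from (2.3), (2.4), Theorem 2.2 and dominated convergence that

$$\begin{aligned}\limsup_n|\mathrm{Var}\,T_n(J)-\sigma_*^2F(J)|&\le2F(J^0),\\ \limsup_n|\mathrm{Cov}(T_n(J),N_n(J))|&\le F(J^0).\end{aligned}\tag{2.7}$$

No continuity of $f'$ is needed here. We shall see that $\sigma_*=\sigma$.

## 3. THE LIMIT LAWS OF THE $L_1$-NORM $\|f_n-f\|_1$

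A *flat piece* of $f$ is a maximal nondegenerate interval on which $f$ is constant and positive; we write it in the form $(u,v]$. Let $I_1,I_2,\dots$ be the flat pieces. There may be none, finitely many or infinitely many. Put

$$p_j=F(I_j)\quad(j\ge1),\qquad p_0=q=1-\sum_{j\ge1}p_j .$$

Let $(Y_j)_{j\ge0}$ be centered Gaussian with $\mathrm{Cov}(Y_i,Y_j)=p_i\delta_{ij}-p_ip_j$. Let $e_1,e_2,\dots$ be standard exponential and $Z$ standard normal, independent of each other and of $(Y_j)$. Define

$$R_j=(Y_j^2+2p_je_j)^{1/2},\qquad \Lambda(\alpha,s)=\sum_{j\ge1}(R_j-ER_j)+\alpha Y_0+sZ .$$

The series converges in $L_2$, as will be seen in the proof.

THEOREM 3.1. There is an absolute constant $\kappa>0$ such that the following holds for every $f\in\mathcal F$, with $D_n=n^{1/2}(L_n-EL_n)$.

(i) Every subsequence has a further subsequence along which $D_n$ converges in law, with all moments, to $\Lambda(\alpha,s)$ for some $|\alpha|\le1$ and $\kappa q\le s^2\le q$.

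(ii) If $f'\ne0$ almost everywhere on $(0,B)\setminus\bigcup_jI_j$, then

$$D_n\xrightarrow{\mathcal L}\sum_{j\ge1}(R_j-ER_j)+\sigma q^{1/2}Z .$$

In particular, $D_n\xrightarrow{\mathcal L}N(0,\sigma^2)$ whenever $f'\ne0$ almost everywhere on $(0,B)$.

(iii) $\kappa\le\liminf n\,\mathrm{Var}\,L_n\le\limsup n\,\mathrm{Var}\,L_n\le1$.

(iv) $(L_n-EL_n)/(\mathrm{Var}\,L_n)^{1/2}\xrightarrow{\mathcal L}N(0,1)$ if and only if $f$ has no flat piece.

COROLLARY 3.2. Suppose that $B<\infty$ and that $(0,B]$ can be divided into finitely many intervals, on each of which $f$ is constant or regular. Jumps at the division points are allowed. Then

$$n^{1/2}\{L_n-C(f)n^{-1/3}\}\xrightarrow{\mathcal L}\sum_{j\ge1}R_j+\sigma q^{1/2}Z .$$

*Remark 3.1.* Part (ii) and the corollary answer the question in Remark 3.2 of Groeneboom (1985). For the uniform density the limit in the corollary is $(2e_1)^{1/2}$, which is the law of twice the maximum of a Brownian bridge, in agreement with that remark.

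*Remark 3.2.* The limit $N(0,\sigma^2)$ in (ii) holds for every convex $f\in\mathcal F$, bounded or not, and for the half-normal and half-Cauchy densities. The density may also have a dense set of jumps. By Theorem 4.3 below, the condition on $f'$ cannot be replaced by continuity and strict monotonicity.

*Remark 3.3.* In this generality the centering of (1.1) is not available. If $f(t)$ is proportional to $(t+2)^{-1}\{\log(t+2)\}^{-3/2}$, then $C(f)=\infty$, although $D_n\xrightarrow{\mathcal L}N(0,\sigma^2)$.

We begin the proof by showing that the estimation problem can be cut into independent parts. Call $t\in(0,B)$ a *cut point* if it is not interior to a flat piece. The second half of the next proof is a version in mean of a property of the concave majorant established by Beare & Fang (2017). A related decomposition over flat pieces, for tests of concavity, appears in Beare (2021).

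LEMMA 3.3. If finitely many fixed cut points divide $(0,B]$ into intervals $J$, then $E|T_n-\sum_JT_n(J)|\to0$.

*Proof.* Let $H(t)=\Pi(0,t]/n$, with concave majorant $\hat H$. First take a single cut point $t_0$, and let $U_1,U_2$ be the inverse processes on the two sides of it. Then $U_1\le\min(U,t_0)$ and $U_2\ge\max(U,t_0)$. So the global slope is at least the local slope to the left of $t_0$, and at most the local slope to the right. On each side the integral of the absolute difference is therefore $(\hat H-H)(t_0)$. Majorants on subintervals lie below $\hat H$, so repeating the argument gives

$$\Big|T_n-\sum_JT_n(J)\Big|\le2n^{1/2}\sum_{t_0}(\hat H-H)(t_0),$$

where the sum on the right is over the chosen cut points.

Fix one of them, and put $M=n^{1/2}(H-F)$. Let $\|M\|$ be its supremum norm, and let $\omega(\delta)=\sup_{|t-t_0|\le\delta}|M(t)-M(t_0)|$. For small $\delta>0$, the number

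$$\eta=F(t_0)-\tfrac12\{F(t_0-\delta)+F(t_0+\delta)\}$$

is positive, since $F$ is not affine near $t_0$.

Now $\hat H(t_0)$ is the supremum of the heights at $t_0$ of the chords of $H$ over intervals containing $t_0$. The corresponding chord of $F$ has height at most $F(t_0)$. If both endpoints are farther than $\delta$ from $t_0$, that height is at most $F(t_0)-\eta$. Otherwise one endpoint is within $\delta$ of $t_0$, and the other either is within $\delta^{1/2}$ or has weight at most $\delta^{1/2}$ in the height of the chord. Hence

$$n^{1/2}(\hat H-H)(t_0)\le(2\|M\|-n^{1/2}\eta)_++\omega(\delta^{1/2})+2\delta^{1/2}\|M\| .$$

By Doob's inequality, $E\|M\|^2\le4$, and $E\omega(\delta^{1/2})\to0$ as $\delta\downarrow0$, uniformly in $n$. Let $n\to\infty$ and then $\delta\downarrow0$. $\square$

*Proof of Theorem 3.1.*

*Step 1: a flat piece.* Let $I_j=(u,v]$, and put $M(t)=N_n((u,t])$. Since $F$ is affine on $I_j$, the variable $T_n(I_j)$ is the total variation of the concave majorant of $M$ on $[u,v]$. Thus $T_n(I_j)=2\max M-M(v)$. By Donsker's theorem,

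$$(T_n(I_j),N_n(I_j))\xrightarrow{\mathcal L}\Big(2\max_{[0,p_j]}W-W(p_j),\,W(p_j)\Big),$$

and the means converge by Doob's inequality. Given $W(p_j)=y$, the maximum exceeds $m\ge y_+$ with probability $\exp\{-2m(m-y)/p_j\}$. Since $(2m-y)^2-y^2=4m(m-y)$, the limit can be written as $(\bar R_j,\xi_j)$, where

$$\bar R_j=(\xi_j^2+2p_je_j)^{1/2},\qquad \xi_j\sim N(0,p_j)\text{ independent of }e_j .$$

So $p_j^{-1/2}\bar R_j$ has the $\chi_3$ law, as is familiar from Pitman (1975). The mean of $\bar R_j$ is $m_j=(8p_j/\pi)^{1/2}$ and its variance is $(3-8/\pi)p_j$. We take the pairs $(\xi_j,e_j)$ independent. Then $\sum_j(\bar R_j-m_j)$ converges in $L_2$.

*Step 2: the Poisson sample.* For $k\ge1$, divide $(0,B]$ at those of the following points that lie in $(0,B)$:

- the endpoints of $I_1,\dots,I_k$, as far as these exist;
- the quantiles $F^{-1}(i/k)$, where a quantile interior to a flat piece is replaced by the two endpoints of that piece;
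- the points $\sup\{t:f(t)\ge2^i\}$, for $|i|\le i_k$.

All of these are cut points. Call the cells other than $I_1,\dots,I_k$ *ordinary*. Each ordinary cell has mass at most $\varepsilon_k=\max(1/k,\sup_{j>k}p_j)$, and $\varepsilon_k\to0$. Choose $i_k$ so large that $f$ varies by at most a factor 2 on every ordinary cell, apart from cells of total mass at most $1/k$.

Let $T_{n,k}$ and $N_{n,k}$ be the sums of $T_n(J)-ET_n(J)$ and of $N_n(J)$ over the ordinary cells, and let $\Gamma_{n,k}$ be their covariance matrix. Different cells contribute independent terms. By (2.5), the third absolute moments of these terms have sum $O(\varepsilon_k^{1/2})+o(1)$ as $n\to\infty$. Lindeberg's replacement argument therefore gives, for each $\lambda\in\mathbb R^2$,

$$\limsup_n\big|E\exp\{i\lambda\cdot(T_{n,k},N_{n,k})\}-\exp(-\tfrac12\lambda\cdot\Gamma_{n,k}\lambda)\big|\le K_\lambda\varepsilon_k^{1/2},\tag{3.1}$$

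with $K_\lambda$ depending only on $\lambda$.

Given a subsequence, extract a further one along which $\Gamma_{n,k}\to\Gamma_k$ for every $k$. Let $\Gamma$ be a limit point of $(\Gamma_k)$. By (2.5), $\Gamma_{11}\le\Gamma_{22}=q$. So $\Gamma$ is the covariance matrix of $(\alpha\xi_0+sZ,\xi_0)$, where $\xi_0\sim N(0,q)$ is independent of $Z$, $|\alpha|\le1$ and $s^2\le q$. If $q=0$, we take $\alpha=0$.

Theorem 4.1 below, whose proof uses only Section 2, gives an absolute constant $\kappa_1>0$ with

$$\liminf_n\mathrm{Var}(T_{n,k}-\alpha N_{n,k})\ge\kappa_1(q-1/k).$$

Hence $s^2\ge\kappa_1q$. Under the hypothesis of (ii), the sets $J^0$ in the ordinary cells have total mass $\sum_{j>k}p_j$, because $f$ is differentiable almost everywhere. In that case (2.7) gives

$$\alpha=0,\qquad s^2=\sigma_*^2q.\tag{3.2}$$

Now combine Lemma 3.3, Step 1, the independence of the cells and (3.1), and let $k\to\infty$. Along the chosen subsequence we obtain

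$$(T_n-ET_n,N_n)\xrightarrow{\mathcal L}(\Theta,\xi),\qquad \Theta=\sum_{j\ge1}(\bar R_j-m_j)+\alpha\xi_0+sZ,\quad\xi=\sum_{j\ge0}\xi_j,$$

where $\xi_0$ and $Z$ are independent of the variables of Step 1.

*Step 3: fixed sample size.* The variable $\xi$ is standard normal. The variables $Y_j=\xi_j-p_j\xi$ are independent of $\xi$ and have the covariances prescribed above. Moreover $|R_j-\bar R_j|\le p_j|\xi|$. Hence

$$\Theta_0=\sum_{j\ge1}(R_j-m_j)+\alpha Y_0+sZ$$

converges in $L_2$, is independent of $\xi$, and satisfies $|\Theta-\Theta_0|\le|\xi|$. Also $\Theta_0-E\Theta_0=\Lambda(\alpha,s)$.

Realize $\Pi$ as $\sum_{i\le\nu}\delta_{X_i}$, where $\nu$ is Poisson with mean $n$ and independent of $X_1,X_2,\dots$. Then $L_n$ is independent of $N_n$, and Lemma 2.1 gives $|T_n-n^{1/2}L_n|\le|N_n|$. So, for a bounded 1-Lipschitz function $\phi$ and $\delta>0$,

$$\big|E\phi(n^{1/2}L_n-ET_n)-E\{\phi(T_n-ET_n)\mid|N_n|\le\delta\}\big|\le\delta .$$

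The conditional expectation converges to $E\{\phi(\Theta)\mid|\xi|\le\delta\}$, which is within $\delta$ of $E\phi(\Theta_0)$. Letting $\delta\downarrow0$, we find that along the subsequence

$$n^{1/2}L_n-ET_n\xrightarrow{\mathcal L}\Theta_0.\tag{3.3}$$

Changing one observation changes $L_n$ by at most $2/n$. The bounded differences inequalities (Boucheron, Lugosi & Massart (2013), Corollary 3.2 and Theorem 6.2) therefore give

$$\mathrm{Var}\,D_n\le1,\qquad P\{|D_n|>t\}\le2\exp(-t^2/2).$$

It follows that the constants $n^{1/2}EL_n-ET_n$ are bounded along the subsequence, and that all moments converge in (3.3). Subtracting the means proves (i).

*Step 4: the constant.* Under the hypothesis of (ii), the law of $\Theta_0$ does not depend on the subsequence, by (3.2). So (3.3) holds along the whole sequence. If $f$ is regular on its support, it reads $n^{1/2}L_n-ET_n\xrightarrow{\mathcal L}N(0,\sigma_*^2)$. Comparison with (1.1) shows that $\sigma_*=\sigma$, and that for such $f$

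$$ET_n-n^{1/6}C(f)\to0.\tag{3.4}$$

As $\sigma_*$ does not depend on $f$, this proves (ii).

*Step 5: proof of (iii).* The upper bound was obtained in Step 3. Conditioning on $(Y_j)$ gives

$$\mathrm{Var}\,\Lambda(\alpha,s)\ge s^2+\sum_{j\ge1}E\,\mathrm{Var}(R_j\mid Y_j)\ge\kappa_1q+\kappa_2(1-q),$$

where $\kappa_2=\min_{0\le r\le1}E\,\mathrm{Var}\{(rZ^2+2e_1)^{1/2}\mid Z\}>0$. Take $\kappa=\min(\kappa_1,\kappa_2)$ and use (i).

*Step 6: proof of (iv).* If there is no flat piece, then $Y_0=0$, and every limit in (i) is $N(0,s^2)$ with $s^2\ge\kappa$. Since the variances converge too, the standardized error is asymptotically $N(0,1)$.

Suppose now that there is a flat piece. It suffices to show that $\Lambda=\Lambda(\alpha,s)$ is not normal. Write each $2e_j$ as the sum of the squares of two standard normal variables. Then $\Lambda$ is a function of independent standard normal variables $\gamma_1,\gamma_2,\dots$. Each $R_j$ is the Euclidean norm of a vector depending linearly on them. So $\Lambda_m=E(\Lambda\mid\gamma_1,\dots,\gamma_m)$ is an $L_2$-limit of convex functions on $\mathbb R^m$, and has a convex version.

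Assume that $\Lambda\sim N(0,v)$. Bound $\Lambda_m$ from below by its tangent plane at a point $z$ of differentiability. Together with Jensen's inequality this gives, for $t>0$,

$$\exp(vt^2/2)\ge E\exp(t\Lambda_m)\ge\exp\{t(\Lambda_m(z)-z\cdot\nabla\Lambda_m(z))+\tfrac12t^2|\nabla\Lambda_m(z)|^2\}.$$

Letting $t\to\infty$ shows that $|\nabla\Lambda_m|^2\le v$ almost everywhere. Let $\Lambda_m^*$ be the part of degree at least two in the Hermite expansion of $\Lambda_m$. Then

$$\mathrm{Var}\,\Lambda_m+E(\Lambda_m^*)^2\le E|\nabla\Lambda_m|^2\le v .$$

Since $\Lambda_m\to\Lambda$ in $L_2$, it follows that $\Lambda$ is linear in the $\gamma_i$. But $\Lambda$ is an even, nonconstant function of either of the two variables making up $e_1$. This contradiction completes the proof. $\square$

*Proof of Corollary 3.2.* Merge adjacent intervals on which $f$ has the same constant value. All division points are then cut points. By (3.3), Lemma 3.3 and Step 1, it suffices to show that

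$$ET_n(J)=n^{1/6}C_J+o(1)$$

for each regular piece $J$, where $C_J$ is the part of the integral $C(f)$ coming from $J$.

Put $p=F(J)$, and let $f^*$ be the density $f1_J/p$ shifted to the origin. Then $C(f^*)=p^{-2/3}C_J$. Also $T_n(J)$ has the law of $p^{1/2}T^*_{np}$, where $T^*_\lambda$ is the statistic $T$ for $f^*$ at intensity $\lambda f^*$. For $m=\lfloor\lambda\rfloor$, the measures $\Pi_\lambda/\lambda$ and $\Pi_m/m$ can be coupled at expected total variation distance at most $2/\lambda$. So $ET^*_\lambda-ET^*_m\to0$ by Lemma 2.1. Now (3.4) gives

$$ET_n(J)=p^{1/2}(np)^{1/6}p^{-2/3}C_J+o(1)=n^{1/6}C_J+o(1).\qquad\square$$

## 4. PROPERTIES OF THE LIMITING VARIANCE

Where $f'$ vanishes, Theorem 2.2 gives no information, and a different argument is needed to keep the variance away from zero. The following bound holds for finite $n$. Its proof is of Cramér–Rao type, with a local change of the intensity that forces the sign of $\psi_n$.

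THEOREM 4.1. There is an absolute constant $\kappa_1>0$ with the following property. If $0<c\le f\le2c$ on an interval $J$ of length $|J|\ge2^{30}/(nc)$, then for every $\theta\in\mathbb R$,

$$\mathrm{Var}\{T_n(J)-\theta N_n(J)\}\ge\kappa_1F(J).$$

*Proof.* Write $J=(u,v]$, $G=T_n(J)-\theta N_n(J)$ and $\omega=2^{15}(c/n)^{1/2}$.

*A partition.* Put $t_0=u$. Let $t_{i+1}$ be the smallest $t\in(t_i,v)$ with

$$\{f(t_i+)-f(t+)\}(t-t_i)^{1/2}\ge\omega .$$

If there is no such $t$, put $t_{i+1}=v$ and stop. On a cell $(t_i,t_{i+1}]$ of length $d$, the oscillation of $f$ is at most $\omega d^{-1/2}$. Every cell except the last satisfies $f(t_i+)-f(t_{i+1}+)\ge\omega d^{-1/2}$, and hence $d\ge\omega^2/c^2=2^{30}/(nc)$. So there are finitely many cells.

Call a cell *good* if no neighbor is more than four times as long. Each cell has at most two neighbors, so the cells that are not good have total length at most $|J|/2$. Every good cell, including possibly the last, has $d\ge2^{28}/(nc)$.

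Fix a good cell, of length $d$. Its *window* is its union with its neighbors, and has length at most $9d$. Put $\ell=d/128$ and $w=\omega/(16d^{1/2})$. Then

$$w\le c/8,\qquad nw^2\ell/c=2^{15},\qquad 1/n\le w\ell/16,\qquad nc\ell\ge1.\tag{4.1}$$

Divide the cell into 16 equal parts. On one of them the oscillation of $f$ is at most $w$. Shift the origin so that this part is $(-4\ell,4\ell]$, and put $a_0=f(0)$. Since the neighbors have length at most $4d$, we have $f\ge a_0+8w$ at all points of $J$ to the left of the window, and $f\le a_0-8w$ at all points of $J$ to the right of it.

*A change of intensity.* On $J$, define

$$\tilde f(t)=\begin{cases}\max(f(t),a_0+4w),&t\le-3\ell,\\ a_0+2w,&-3\ell<t\le0,\\ a_0-2w,&0<t\le3\ell,\\ \min(f(t),a_0-4w),&t>3\ell.\end{cases}$$

Then $\tilde f=f$ outside the window, and $|\tilde f-f|\le4w\le c/2$. Let $\tilde P$ and $\tilde E$ refer to the intensity $n\tilde f$. The functional $G$ is left unchanged, so the error is still measured from $f$.

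Put $H(t)=\Pi(u,t]/n$, and let $M(t)$ be $H(t)-H(0)$ minus its $\tilde P$-mean. Its variance is at most $3c|t|/n$. By (2.6) and (4.1), the event

$$\Omega_0=\{|M(t)|<\tfrac{w}{16}\max(\ell,|t|)\text{ for all }t\}$$

fails with $\tilde P$-probability at most $6144\,c/(nw^2\ell)<1/4$. On $\Omega_0$, with or without an extra atom of mass $1/n$, the increment of $H$ between $t$ and $t'$ differs from the integral of $\tilde f$ by at most

$$\tfrac w{16}(|t|+|t'|+3\ell).\tag{4.2}$$

We make three comparisons of values of $H(t)-at$.

- For $a=a_0+w$, the mean value at $0$ exceeds that at any $t\le-\ell$ by at least $w|t|$.
- For $a=a_0+3w$, the mean value at $-3\ell$ exceeds that at any $t\ge-2\ell$ by at least $w(t+3\ell)$.
- For $a=a_0+3w$, the mean value at $-3\ell$ exceeds that at any $t\le-4\ell$ by at least $w(|t|-3\ell)$.

In each case the excess is larger than (4.2). The mirror images of these comparisons hold too. Thus, on $\Omega_0$, both $U$ and $U^x$ satisfy

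$$\begin{aligned}U(a_0+w)&>-\ell,&\qquad-4\ell&<U(a_0+3w)<-2\ell,\\ U(a_0-w)&<\ell,&\qquad 2\ell&<U(a_0-3w)<4\ell.\end{aligned}$$

Let $x\in A_+=(-2\ell,-\ell)$. The set $A$ of Lemma 2.1 is then contained in $(a_0+w,a_0+3w)$. At these levels $g(a)\le-4\ell<U(a)$, so $\psi_n(x,\Pi)=1$ on $\Omega_0$. If $x\in A_-=(\ell,2\ell)$, then $A\subset(a_0-3w,a_0-w)$. There $U^x(a)<4\ell\le g(a)$, so $\psi_n(x,\Pi)=-1$ on $\Omega_0$. Consequently $\tilde E\psi_n\ge\frac12$ on $A_+$ and $\tilde E\psi_n\le-\frac12$ on $A_-$.

*The variance bound.* Put

$$\eta=\frac{\Pi(A_+)-\tilde E\Pi(A_+)}{a_0+2w}-\frac{\Pi(A_-)-\tilde E\Pi(A_-)}{a_0-2w}.$$

Apply (2.4) with intensity $n\tilde f$. The terms in $\theta$ cancel, and we get $\tilde E(G\eta)\ge n^{1/2}\ell$.

Let $G_*$ be the conditional expectation of $G-EG$, under $P$, given the points in the window. The likelihood ratio $\zeta=d\tilde P/dP$ and the variable $\eta$ depend only on these points, and $E(\zeta\eta)=0$. Therefore

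$$n\ell^2\le\{E(G_*\zeta\eta)\}^2\le EG_*^2\,(\tilde E\eta^4)^{1/2}(E\zeta^3)^{1/2}.$$

Since $nc\ell\ge1$, the fourth moment of the Poisson law gives $(\tilde E\eta^4)^{1/2}\le K_1n\ell/c$, with $K_1$ absolute. With $\delta=(\tilde f-f)/f$, we have

$$E\zeta^3=\exp\Big\{n\int(3\delta^2+\delta^3)f\,dt\Big\}\le\exp(4n\cdot9d\cdot16w^2/c),$$

which is an absolute constant by (4.1). Thus $EG_*^2\ge cd/K_2$, with $K_2$ absolute.

The windows of cells whose indices are congruent modulo 3 are disjoint. The corresponding variables $G_*$ are independent, and each is an orthogonal projection of $G-EG$. By Bessel's inequality, summing over the good cells,

$$3\,\mathrm{Var}\,G\ge\frac{c|J|}{2K_2}\ge\frac{F(J)}{4K_2}.\qquad\square$$

By Step 1 of Section 3, a flat piece contributes variance $3-8/\pi$ per unit mass in the Poisson model. The formula $\sigma=\sigma_*$ allows us to show, without numerical work, that a sloping piece contributes less.

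THEOREM 4.2. Let $\Psi_k$ be the component of $\Psi(W)$ in the $k$-th Wiener chaos. Then

$$\sigma^2=\sum_{k\ge1}\frac{E\Psi_k^2}{k+1}\le\frac13+\frac1{3\pi}<3-\frac8\pi .$$

*Proof.* Since $E\Psi=0$, Mehler's formula gives $E\{\Psi(W)\Psi(W^\rho)\}=\sum_{k\ge1}\rho^kE\Psi_k^2$. Integration over $\rho$ yields the identity. The variable $\Psi_1$ is Gaussian and $|\Psi|\le1$, so

$$E\Psi_1^2=E(\Psi\Psi_1)\le E|\Psi_1|=(2E\Psi_1^2/\pi)^{1/2}.$$

Hence $E\Psi_1^2\le2/\pi$, and

$$\sigma^2\le\tfrac12E\Psi_1^2+\tfrac13(1-E\Psi_1^2)\le\tfrac13+\tfrac1{3\pi}.$$

The last inequality of the theorem is equivalent to $\pi>25/8$. $\square$

A density can resemble a sloping one at some sample sizes and a staircase at others. For this reason the subsequences in Theorem 3.1(i) cannot be avoided.

THEOREM 4.3. Give $\mathcal F$ the $L_1$-metric, in which it is complete. There is a dense $G_\delta$ set of densities $f$, all continuous and strictly decreasing on $(0,\infty)$, for which both $N(0,\sigma^2)$ and $N(0,3-8/\pi)$ are subsequential limit laws of $D_n$. For these densities $D_n$ does not converge in law.

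*Proof.* Put $v_n(f)=n\,\mathrm{Var}_fL_n$. For fixed $n$ this is continuous in $f$. Indeed $0\le L_n\le2$, the variable $L_n$ is 1-Lipschitz in $f$ for a fixed sample, and the law of the sample is continuous in total variation.

The densities $(1-\varepsilon)f(t)+\varepsilon\exp(-t)$, with $f\in\mathcal F$ and $0<\varepsilon<1$, are dense in $\mathcal F$. For each of them $v_n\to\sigma^2$, by Theorem 3.1(ii).

Next take one of these densities, average it over the cells of a fine partition of a long interval $(0,b]$, and renormalize. This shows that, for each $\varepsilon>0$, the step densities with finitely many flat pieces and $\max_jp_j\le\varepsilon$ are dense. For such a density $v_n\to\mathrm{Var}\sum_jR_j$. As $\varepsilon\to0$, we have $\mathrm{Var}\,R_j=p_j(3-8/\pi+o(1))$, uniformly in $j$. The function $E(R_j\mid Y_j)$ is even in $Y_j$, so its Hermite expansion has no linear term. Therefore, for $i\ne j$,

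$$|\mathrm{Cov}(R_i,R_j)|\le\mathrm{Corr}(Y_i,Y_j)^2(\mathrm{Var}\,R_i\,\mathrm{Var}\,R_j)^{1/2}=O((p_ip_j)^{3/2}).$$

These covariances have sum $O(\varepsilon)$, and so $\mathrm{Var}\sum_jR_j\to3-8/\pi$ as $\varepsilon\to0$.

It follows that, for $v\in\{\sigma^2,3-8/\pi\}$ and $k\ge1$, the set

$$\{f:|v_n(f)-v|<1/k\text{ for some }n\ge k\}$$

is open and dense. The densities that are constant on a given open interval with rational endpoints form a closed, nowhere dense set. So do those with a jump of size at least $1/k$ in $[1/k,k]$. By Baire's theorem there is thus a dense $G_\delta$ of continuous, strictly decreasing densities for which both values of $v$ are limit points of $v_n(f)$. Theorem 3.1(iv) gives the two normal limits, and they differ by Theorem 4.2. $\square$

Two questions are not settled here. We have no rate of convergence in Theorem 3.1. Also, outside the class of Corollary 3.2, we have not determined when $EL_n$ can be replaced by an explicit expansion.
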